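# The Information Capacity of Coherent Transaction Databases

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many bits an (h,k,p)-coherent database can hold. We consider n transactions, each with at most L public items (L > p) from a universe of size polynomial in n, and one private item from a fixed set of more than 1/h values. For all fixed k, p ≥ 2, we determine the logarithm of the number of coherent databases up to O(nL log log n). Within this error, the better of two elementary constructions is optimal: use at most about Ln^{1/p} items, or make the database k-anonymous. For k ≥ 5 and fixed L, away from an explicit critical universe size, almost every coherent database is close to one of these two forms. For uniformly random data of fixed length, with a universe polynomially larger than n^{1/p} but below the critical size, merging items by a fixed rule is asymptotically optimal in mutual information. Suppression then keeps at most a p/L + o(1) fraction of the optimum.

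**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data Mining; E.4 [Coding and Information Theory]

**General Terms:** Theory

**Keywords:** Coherence, anonymity, transaction database, enumeration

## 1. INTRODUCTION

### 1.1 Motivations

Xu, Wang, Fu and Yu [1] introduced coherence because k-anonymity [2] destroys too much of a high dimensional database [3]. Coherence does not ask whole transactions to be repeated. It asks that every set of at most p public items that occurs at all occurs at least k times, and reveals no private item with confidence above h. How much more information does this weaker requirement allow? Two examples explain the question.

**Example 1** A table describes n people by 20 attributes, each with n values, so a row holds 20 log n bits. Let k = 20, p = 4 and h = 1. A k-anonymous table holds about 1.95 log n bits per row. If each attribute is instead reduced to slightly fewer than n^{1/4} values, almost every table is coherent, which gives about 5 log n bits per row. Coherence also permits tables that use a large universe and share different quadruples with different rows. Could these hold more than 5 log n bits per row? ■

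**Example 2** For p = 1, overlapping patterns of this kind do help. Take L ≥ 2 attributes with n^α values each, where α > 1, and let h = 1. Making each column k-anonymous separately gives about L(1 + (α−1)/k) log n bits per row. This beats both making whole rows k-anonymous and reducing each attribute to n values. ■

Earlier work mainly concerns algorithms for a given database. Item suppression is used in [1]. Terrovitis, Mamoulis and Kalnis [4] enforce the same support condition, called k^m-anonymity, by generalization. Gionis and Tassa [5] minimize entropy-based losses under k-anonymity. These works do not determine what an arbitrary coherent release can hold.

In combinatorics, the support condition is a minimum positive degree condition [6]. For fixed L, the Kruskal–Katona theorem or Shearer's inequality [7] shows that only O(n^{L/p}) sets of size L have all their p-subsets inside n given transactions. This does not count databases, because the p-subsets must themselves be described.

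The closest count we know is due to Dotterrer, Guth and Kahle [8]. For each δ > 0, they bound the number of minimal mod-2 cycles with n triangles on m given vertices by C_δ^n n^{n/2} m^{δn}. Such cycles are special cases of the support condition with k = p = 2 and L = 3.

### 1.2 Contributions

**Contribution 1** We count coherent databases for all fixed k, p ≥ 2 and all L > p, in the model of Section 2 (Theorem 1). The gain in Example 2 disappears as soon as p ≥ 2, and the answer in Example 1 is (5 + o(1)) log n. Over a wide range of universe sizes, additional items add no capacity to first order.

The upper bound is a compression algorithm that works for every coherent database, apart from one parameter triple handled by a moment inequality [11]. Revealing objects in random order is a technique of Radhakrishnan [9], applied to designs by Linial and Luria [10]. Here it is combined with a tradeoff. An itemset of large support is cheap to name, while an itemset of small support is cheap to extend, because few transactions contain it.

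**Contribution 2** For fixed L and k ≥ 5, we describe almost all coherent databases on either side of the critical universe size (Theorem 2). For uniform data of fixed length in the middle range of universe sizes, we identify an asymptotically optimal anonymizer and separate it from suppression (Theorem 3).

Section 2 states the problem and gives the constructions. Section 3 proves the upper bound, Section 4 derives the consequences, and Section 5 concludes.

## 2. PROBLEM STATEMENTS

There are m public items and v private items. A *database* is a list of n transactions, each consisting of at most L public items and exactly one private item.

The integers k, p, v ≥ 2, the threshold h ∈ (1/v, 1] and an exponent c are fixed, and implicit constants may depend on them. We assume p < L ≤ m ≤ n^c and let n be large. Logarithms have base 2, and γy abbreviates γ ∪ {y}.

### 2.1 Coherence

The *cohort* of a public itemset β consists of the transactions containing β. Its size is Sup(β).

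**Definition 1 (Coherence [1])** A database is *(h,k,p)-coherent* if every nonempty cohort with |β| ≤ p has at least k members, and no private item occurs in more than a fraction h of them. ■

The bound on transaction length matters. Without it, k transactions containing every public item would give any database the required supports.

**Observation 1** In a cohort of size s, some private item occurs at least ⌈s/v⌉ times. Replacing k by the least s ≥ k with ⌈s/v⌉ ≤ hs therefore leaves the set of coherent databases unchanged. **From now on k denotes this rounded value.** This is the only effect of h on the leading term below.

### 2.2 Capacity

**Definition 2** Let N be the number of coherent databases. The *capacity* is Cap = (log N)/n bits per transaction. ■

We use the notation

α = log(m/L)/log n,  A(α) = 1 + (Lα − 1)/k,  α* = 1/p + (k−1)(1/p − 1/L).

Thus A(α*) = L/p.

Choose L disjoint blocks of w = ⌊m/L⌋ public items. In the *uniform source*, each transaction takes one item from each block and one private item, all uniformly and independently. Put z = min(w, ⌊(n/log² n)^{1/p}⌋). *Merging* splits each block into z groups of nearly equal size and replaces every item by a representative of its group.

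**Observation 2** The merged source is coherent with probability 1 − o(1), and no outcome has probability above (2/z)^{nL}. Hence

Cap ≥ L min(α, 1/p) log n − O(L log log n).

*Proof:* Each representative is chosen with probability between 1/(2z) and 2/z, which gives the bound on outcomes. A set of at most p representatives from different blocks has expected support at least 2^{−p} log² n. Adding a specified private item divides this expectation by v.

There are n^{O(1)} such counts. By the Chernoff bound, for any fixed η > 0, all are within a factor 1 ± η of their expectations with probability 1 − o(1). Since h > 1/v, a small η gives coherence. ■

**Observation 3** If α ≥ 1/p, then Cap ≥ A(α) log n − O(L), even if we count only k-anonymous databases.

*Proof:* Write n = Gk + s, where s is bounded, s ≥ k and ⌈s/v⌉ ≤ hs. Take s copies of one fixed L-set and k copies of each of G other distinct L-sets, in any order. Spread the private items evenly within each group. Every cohort is a union of groups, so the database is coherent.

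There are at least (m/L)^L = n^{Lα} sets of size L, so the G sets can be chosen in at least n^{(Lα−1)G} ways. Each choice has n!·2^{−O(n)} orderings. ■

### 2.3 Problem

The problem is to decide whether these constructions can be improved to first order. They cannot.

**Theorem 1** Under the assumptions of this section, Cap = C log n ± O(L log log n), where

| Range | C |
|---|---|
| α ≤ 1/p | Lα |
| 1/p ≤ α ≤ α* | L/p |
| α ≥ α* | 1 + (Lα − 1)/k |

Observations 2 and 3 give the lower bound. The next section gives the upper bound.

## 3. ENCODING ALGORITHM

Private items take O(1) bits each, so we now identify a transaction with its public part. Put **q = p − 1**.

1. Send a small sample R of the database.
2. Order the transactions at random, in a way the decoder can follow.
3. Describe each transaction using R and the earlier transactions.

**Figure 1. Outline of the encoder**

The encoder and decoder share a uniformly random permutation of the n positions. For k ≥ 3 this is the order in Step 2. For k = 2 the order is modified in Section 3.3. Both orders have the following property.

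**(O)** A transaction precedes k − 1 specified other transactions with probability exactly 1/k.

The encoding is prefix-free for each value of the shared permutation. So the shortest codewords of the members of any family F have mean length at least log |F|. Consequently, if each member has expected codeword length at most B, then log |F| ≤ B.

### 3.1 Sampling and Basic Moves

For a sublist R of the database, let r(γ) be the support of γ in R.

**Observation 4** For some K = O(log² n), there is a sublist R with 1 ≤ |R| ≤ 2n/log n such that Sup(γ) ≤ K(r(γ) + 1) whenever |γ| ≤ q.

*Proof:* Keep each transaction with probability 1/log n. If Sup(γ) ≥ K, then r(γ) ≥ Sup(γ)/(2 log n) except with probability at most exp(−K/(8 log n)). There are n^{O(1)} itemsets γ, so a suitable K makes the total failure probability less than 1/4. By Markov's inequality, |R| ≤ 2n/log n with probability at least 1/2. Taking γ = ∅ shows that R is nonempty. ■

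Sending R takes O(nL) bits. For |γ| ≤ q, define the *rarity*

g(γ) = log(|R|/r(γ))/log n,

with g(γ) = 1 if r(γ) = 0. The decoder knows g. It is monotone, takes values in [0,1], vanishes on ∅, and satisfies Sup(γ) ≤ 2K n^{1−g(γ)}.

An itemset is *old* if an earlier transaction contains it. A description has *cost* x if it takes at most x log n + O(L log log n) bits. Each transaction will use a bounded number of the following moves.

**Observation 5** Let γ be a set of at most q items of T that have already been sent. A set Y ⊆ T∖γ can be sent

- **(M1)** at cost α|Y|;
- **(M2)** at cost Σ_{y∈Y} [g(γy) − g(γ)], if |γ| < q and every r(γy) is positive;
- **(M3)** at cost (1 − g(γ))|Y|, if every γy is old;
- **(M4)** at cost 1 − g(γ), if γ ∪ Y is old.

*Proof:* Specifying the move and γ takes O(L) bits. Suppose the decoder knows item weights π(y) ∈ [0,1] of sum at most L. Then

Σ_Y Π_{y∈Y} π(y) = Π_y (1 + π(y)) ≤ e^L.

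By Kraft's inequality, Y can be sent in Σ_{y∈Y} log(1/π(y)) + O(L) bits.

For M1, take π(y) = L/m. For M2, take π(y) = r(γy)/r(γ). For M3, give weight 1/(2K n^{1−g(γ)}) to every item of an earlier transaction containing γ. For M4, send the index of a suitable transaction among the earlier members of the γ-cohort, and use L bits to select Y from it. ■

### 3.2 Cost Analysis

**Definition 3** A transaction T is *covered* if at least k − 1 other transactions contain it. It is *rare* if it is not covered and has a q-subset γ with r(γ) = 0. Otherwise it is *regular*. ■

Coherence implies that every transaction with at most p items is covered.

**Observation 6** A covered or rare transaction has expected cost at most A(α).

*Proof:* If T is covered, fix k − 1 other transactions containing it. With probability 1 − 1/k one is earlier, and M4 sends T at cost 1. Otherwise use M1. The expected cost is at most 1 − 1/k + Lα/k = A(α).

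If T is rare, send γ in the same way, at expected cost 1 − 1/k + qα/k. For each remaining item y, the p-set γy is old with probability at least 1 − 1/k. In that case M3 sends y at cost 0, since g(γ) = 1. Send the other items by M1. This adds at most (L − q)α/k. ■

Now let T be regular, with ℓ = |T| ≥ q + 2. A *chain* is a sequence ∅ = β_0 ⊂ β_1 ⊂ … ⊂ β_q = β of subsets of T with |β_i| = i. The *greedy chain* adds at each step an item that maximizes g(β_i). The *uniform chain* is chosen uniformly at random. For either one, put

δ_i = E[g(β_i) − g(β_{i−1})],  a = min_i δ_i,  b = Σ_i δ_i.

Then 0 ≤ qa ≤ b ≤ 1. The next observation is the main step.

**Observation 7** Suppose that, given the chain, each βy with y ∈ T∖β is old with probability at least 1 − u, where u ≤ 1/2. Then T can be sent at expected cost at most the smaller of

ℓ/p + (ℓ − p)(a − 1/p),  (1)

ℓ/p − σ(a − 1/p) − τ(b − qa),  (2)

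where σ = (ℓ − q)(q − pu) − q and τ = (ℓ − q)(1 − u) − 1 ≥ 0. In particular, if σ ≥ 0, the expected cost is at most ℓ/p.

*Proof:* Choose i with δ_i = a. Then

E Σ_{y∈T∖β} [g(β_{i−1}y) − g(β_{i−1})] ≤ (ℓ − q)a.

For the greedy chain this holds term by term. For the uniform chain it is an equality by symmetry.

Send β along the chain by M2, at cost g(β). Fix t ∈ [0, 1 − u]. By ignoring some old itemsets at random, arrange that, given the chain, each remaining item is sent by M3 from β with probability exactly t. Send the other items by M2 from β_{i−1}. The expected cost is at most

b + (ℓ − q)[t(1 − b) + (1 − t)a].  (3)

Taking t = 1/(ℓ − q) gives (1), and taking t = 1 − u gives (2). For the last claim, use (1) when a ≤ 1/p and (2) otherwise. ■

*Proof of Theorem 1:* Move M1 alone gives the upper bound Lα. Since N is nondecreasing in m, the middle range follows by enlarging m to ⌈Ln^{α*}⌉, which is still polynomial in n. We may therefore assume **α ≥ α\***, so that A(α) ≥ L/p. By Observation 6, it suffices to send each regular transaction at expected cost at most A(α).

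Use the greedy chain, for which (O) allows u = 1/k. Suppose first that ℓ < L. Observation 7 leaves only the case σ < 0. Since a ≤ 1/q, expression (2) is then at most

1 + (ℓ − q)u/q ≤ 1 + (L − p)/(2q) ≤ L/p.

Now let ℓ = L. If k ≥ 4, then σ ≥ q − p/2 ≥ 0. If k = 3 and p ≥ 3, then σ ≥ q − 2p/3 ≥ 0. If k = 3 and p = 2, then σ = (L − 4)/3.

This proves the theorem except when (k,p,L) = (3,2,3) or k = 2. Section 3.3 treats these cases. ■

### 3.3 Small Values of k

We keep the assumption α ≥ α*. In Cases 1–3, T is regular and has length L.

When p = 2, put α′ = min(α,1) and f(x) = min(g({x}), α′), and let μ ≤ α′ be the mean of f over T. Moves M1 and M2 send any subset of T at cost Σ f(x). In M3 and M4 we may replace 1 − g({x}) by the upper bound 1 − f(x). In these cases α* < 1, so α* ≤ α′ ≤ 1.

**Case 1: (k,p,L) = (3,2,3).** Here α* = 5/6. We can always send T at cost 3μ. If the pair avoiding x is old, cost 1 + f(x) suffices. If both pairs containing x are old, cost f(x) + 2(1 − f(x)) = 2 − f(x) suffices.

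Suppose no other transaction equals T. For each of its three pairs, fix two other transactions containing that pair. These six transactions are distinct. They make no pair old with probability 1/7, and exactly one pair old with probability 3(1/5 − 1/7) = 6/35. By symmetry among the pairs, the expected cost is at most

(1/7)·3μ + (6/35)(1 + μ) + (24/35)(2 − μ) = (54 − 3μ)/35.

This is at most 3/2 if μ ≥ 1/2. Otherwise 3μ ≤ 3/2.

Since T is not covered, the remaining possibility is that exactly one other transaction equals T. Fix one further transaction for each pair. These three are distinct. The copy is earlier with probability 1/2, giving cost 1. The copy is later and respectively zero, one, or at least two of the three are earlier with probabilities 1/5, 3/20 and 3/20. The expected cost is at most

19/20 + 3μ/5 ≤ 2/3 + α = A(α),

where we used μ ≤ α and α ≥ 5/6.

**The order for k = 2.** Let Q = C(L,q). Give each q-set of items an independent uniform *priority* in [0,1]. A transaction has the priorities of its q-subsets. If it has fewer than Q, add independent priorities of its own to reach Q.

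The *time* of a transaction is its smallest priority, rounded down to a multiple of 1/⌈Q³ log n⌉. The encoder first sends all times, using O(log L + log log n) bits each. Transactions are sorted by time, with ties broken by the shared permutation. Any two transactions play symmetric roles, so (O) holds.

Let β be the q-subset of T with the smallest priority, ordered at random. This is a uniform chain. Suppose another transaction T′ contains β and shares j items with T, and put ρ = C(j,q)/Q.

Together T and T′ have (2 − ρ)Q priorities. The smallest is one of T's with probability 1/(2 − ρ), independently of the chain, and then their times tie. Otherwise T′ is earlier, unless two priorities round to the same value. Given the chain, that exception has probability O(1/log n). It changes (3) by O(L/log n), which the definition of cost absorbs.

If all other transactions share at most j items with T, we may therefore take

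u = 1/(2(2 − ρ)).  (4)

Since T is not covered, we can always take j = L − 1, which gives u = L/(2(L + q)).

**Case 2: k = 2 and p ≥ 3.** Put d = L − q ≥ 2. With u = L/(2(L + q)), the condition σ ≥ 0 is equivalent to

(q − 1)d(d + 3q) ≥ 4q².

The left side increases with d. At d = 2 it exceeds the right side by 2(q − 2)(q + 1) ≥ 0. So Observation 7 applies.

**Case 3: k = p = 2 and L ≥ 4.** Here α* = 1 − 1/L. If all other transactions share at most L − 2 items with T, then (4) gives u = L/(2(L + 2)). Hence σ = (L − 4)/(L + 2) ≥ 0.

Otherwise some T′ shares L − 1 items with T. Let β = {x} and t = (L + 2)/(2(L + 1)). The procedure behind (3), with f in place of g, has expected cost at most

μ + (L − 1)[t(1 − μ) + (1 − t)μ] = L/2 + (2μ − 1)/(L + 1).

With probability (L − 1)/L, the item x lies in T′. In that event, treat the other L − 2 shared items together, sending them by one M4 move with probability t. Given x, this lowers the bound by t(L − 3)(1 − f(x)). The expected cost is thus at most

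L/2 + (2α′ − 1)/(L + 1) − t(L − 1)(L − 3)(1 − α′)/L.

Both this expression and A(α′) are linear in α′, so it suffices to compare them at the two endpoints. At α′ = 1 the expression is at most (L + 1)/2 = A(1). At α′ = α* it is at most L/2 = A(α*), because

(L − 1)(L − 3)(L + 2) − 2L(L − 2) = L²(L − 4) − L + 6 > 0.

**Case 4: (k,p,L) = (2,2,3).** Here α* = 2/3, and we count directly.

We use the following result of Adamczak and Wolff [11, Theorem 1.4], which builds on Latała [12]. If S is a polynomial of degree at most 3 in independent variables bounded by 2 in absolute value, then for n ≥ 2,

‖S − ES‖_n ≤ O(1) · Σ_{d=1}^{3} Σ_J n^{|J|/2} ‖E D^d S‖_J.

Here ‖X‖_n = (E|X|^n)^{1/n}, the array D^d S holds the d-th derivatives, and J ranges over the partitions of its d indices. The norm ‖B‖_J is the largest inner product of B with a tensor product of Euclidean unit arrays, one for each part of J.

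For each pair e of items, independently let ξ_e be 2 with probability 1/3 and −1 otherwise. Its mean is 0 and all its higher moments are at least 1. Set

S = Σ_{|T|≤3} Π_{e⊆T} ξ_e.

The expansion of E S^n has one nonnegative term for each list of n public parts. Each list satisfying the support condition contributes at least 1. So there are at most ‖S‖_n^n such lists.

We have ES = m + 1. The expected first derivative has norm at most m, and the expected second derivative is zero. The third derivative indicates which triples of pairs form a triangle. Its norms are as follows.

- With one part, the norm is at most m^{3/2}.
- With two parts, it is at most √(2m). The corresponding matrix has at most one 1 per row and at most 2m per column.
- With three parts, it is O(1), since |tr(XYZ)| ≤ ‖X‖_F ‖Y‖_F ‖Z‖_F.

As m ≥ n^{2/3}, we obtain

‖S‖_n = O(n^{1/2}m^{3/2} + nm^{1/2} + n^{3/2}) = O(n^{A(α)}).

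This completes the proof of Theorem 1. ■

## 4. CONSEQUENCES

In this section L and α are fixed, and m = L⌈n^α⌉.

### 4.1 Typical Databases

**Theorem 2** Let k ≥ 5 and ε > 0. All but a fraction n^{−Ω(n)} of the coherent databases have the following property.

(a) If 1/p < α < α*, some set of at most Ln^{1/p+ε} items contains the public parts of all but εn transactions.

(b) If α > α*, all but εn transactions have a public part that occurs exactly k times.

*Proof:* We show that every transaction has expected cost at most C, the coefficient in Theorem 1, and that each exceptional transaction saves a positive constant. Then at most n^{Cn−Ω(n)} databases have more than εn exceptional transactions. Comparison with Theorem 1 gives the result.

(a) Covered and rare transactions cost at most A(α) < L/p. For regular transactions use the greedy chain. Since k ≥ 5, both σ and τ are positive.

Use (2) when a ≥ 1/p. Otherwise take a convex combination of (1) and (2), with a small fixed weight on (2). For some constant η > 0, the expected cost is at most

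L/p − η(|a − 1/p| + b − qa).

The largest rarity of an item of T is δ_1, and δ_1 ≤ a + (b − qa). So T saves at least ηε unless it lies in

W = {x : r({x}) > 0 and g({x}) ≤ 1/p + ε}.

Each item of W occurs at least |R|n^{−1/p−ε} times in R. Hence |W| ≤ Ln^{1/p+ε}.

(b) Regular transactions cost at most L/p < A(α). A covered transaction shorter than L saves at least α/k. One of length L that occurs more than k times costs at most 1 + (Lα − 1)/(k + 1) < A(α).

Finally, let T be rare, with q-subset γ as in Definition 3. If Sup(γ) = k, coherence would put every item of T in all k members of that cohort, so T would be covered. Thus Sup(γ) ≥ k + 1. Using k other transactions to send γ in Observation 6 saves (qα − 1)/(k(k + 1)). This is positive, because A(1/q) = 1 + (L − q)/(kq) < L/p implies α* > 1/q. ■

### 4.2 Generalization and Suppression

An *anonymizer* is any randomized map from a database D to a coherent database D′ with the same parameters n, m and L. It may inspect all of D and alter it arbitrarily.

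**Theorem 3** Let 1/p < α ≤ α*, and let D come from the uniform source.

(a) The largest mutual information I(D;D′) over all anonymizers is (L/p + o(1)) n log n. Merging attains it.

(b) A method that enforces the support condition only by deleting occurrences of public items has I(D;D′) ≤ (1 + o(1)) n log n.

*Proof:* (a) We have I(D;D′) ≤ H(D′) ≤ log N, so Theorem 1 gives the upper bound. For the lower bound, output the merged database if it is coherent, and a fixed coherent database otherwise. This map is deterministic. By Observation 2,

I(D;D′) = H(D′) ≥ (1 − o(1)) nL log(z/2) = (L/p − o(1)) n log n.

(b) Let j = ⌊1/α⌋ + 1, so that j ≤ p and jα > 1. A transaction shares j public items with another with probability O(n^{1−jα}) = o(1). If it does not, it can keep at most j − 1 items. The expected number of public item occurrences in D′ is therefore at most (j − 1 + o(1))n. Listing them gives

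H(D′) ≤ ((j − 1)α + o(1)) n log n,

and (j − 1)α ≤ 1. ■

Part (b) covers both the global suppression of [1] and suppression within individual transactions.

## 5. CONCLUSION AND FUTURE WORK

For fixed k, p ≥ 2, the first-order capacity of coherence is attained by a small universe or by k-anonymity. Between α = 1/p and α = α*, it stays at (log n)/p bits per public item slot, however much the universe grows. Beyond α*, coherence has no first-order advantage over k-anonymity.

These results are asymptotic. The error term is not small at the sizes of the benchmarks in [1], and a count of bits does not measure usefulness for a particular mining task. We leave open whether the error in log N can be reduced to O(n) for fixed L, what happens when k and p grow with n, and what typical databases look like when k ≤ 4.
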